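# Iterated cumulative ordering in multiple criteria portfolio selection

Claude

*Autonomous unpublished manuscript*

In the multiple criteria model of portfolio selection with $m$ equally probable outcomes, risk aversion is introduced by replacing the outcomes with their cumulative ordered sums. The new criteria can be treated in the same way, and it has been stated that repeating this step leads to the lexicographic maximin solution. In this paper the limit is determined. The statement is true when some portfolio avoids all losses, but it fails in general. When every portfolio has a losing outcome, the limit portfolios are the maximizers of one concave function. On nonpositive outcomes this function is an ordered weighted average with cosine weights. For linear constraints, rational data and unavoidable losses, the limit outcome vector is guaranteed to be unique exactly when $2m+1$ is prime. In the same setting a limit portfolio can be found in polynomial time, although the iteration may need exponentially many rounds. The limit also depends on the units of the criteria. Up to a common factor, only the partial means give the lexicographic maximin order for outcomes of all signs. If every portfolio has a negative mean, suitable units force the limit to be optimal for any prescribed positive, strictly decreasing ordered weights.

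**Keywords:** portfolio selection, multiple criteria, equity, lexicographic maximin, ordered weighted averaging

## 1. Introduction

We consider a single period investment in $n$ securities whose rates of return are given for $m\geqslant2$ equally probable events. The returns form an $m\times n$ matrix $\mathbf R$. A portfolio is a vector $\mathbf x$ from a nonempty bounded polyhedron $Q$, and $\mathbf y=\mathbf{Rx}$ is its achievement vector. Let $\Theta(\mathbf y)=(\theta_1(\mathbf y),\dots,\theta_m(\mathbf y))$ list the outcomes in nondecreasing order, and put
$$\bar\theta_i(\mathbf y)=\sum_{j=1}^i\theta_j(\mathbf y),\qquad \mu(\mathbf y)=\bar\theta_m(\mathbf y)/m .$$
Kostreva and Ogryczak [3] and Ogryczak [7] showed that the solutions efficient for risk averse (equitable) preferences are the Pareto-optimal solutions of
$$\max\{(\bar\theta_1(\mathbf{Rx}),\dots,\bar\theta_m(\mathbf{Rx})):\ \mathbf x\in Q\}.\tag{1}$$

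The criteria of (1) can in turn be ordered and cumulated, and so on, each round leaving a subset of the previous efficient set. Ogryczak [7, section 4] remarks, without proof, that the limit of this process is the lexicographic maximin solution, which maximizes $\theta_1$ first, then $\theta_2$, and so on. We ask what the limit actually is.

For nonnegative outcomes the cumulated vector is already ordered, and the process is repeated summation. It then gives a discrete form of the higher degree inverse stochastic dominance of Muliere and Scarsini [6], whose connection with the lexicographic maximin is known (cf. Aaberge [1]). A different iteration was studied by Ignatov and Yordanov [2]. They read the relative Lorenz curve as a new distribution function and found a universal limiting distribution. These works do not cover the reordering that takes place when outcomes are negative. Rates of return are often negative, however, and costs written as outcomes to be maximized are never positive. To our knowledge, the limit has not been determined in these cases.

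We show that losses change the answer. If some portfolio has no negative outcome, the remark is correct. Otherwise the limit portfolios maximize a concave function $\varphi$, which depends only on $m$. This function gives no event a weight above $\pi/(2m+1)$, so for large $m$ it is far from the worst case criterion. For a problem with nonpositive outcomes, the expected loss of a limit portfolio is at most $\pi/2$ times the least possible one.

Section 2 defines the iterated model and proves two basic estimates. The limit of the dominance relations is determined in section 3. Section 4 treats the limit portfolios, including finite convergence and uniqueness. Section 5 examines the units of the criteria, and section 6 gives a polynomial solution technique for rational data with unavoidable losses.

## 2. The model

As in [7], $\mathbf y'\geqq\mathbf y''$ denotes the componentwise inequality, $\mathbf y'\geqslant\mathbf y''$ means in addition that the vectors differ, and $\mathbf y'>\mathbf y''$ means that every component is larger. We say that $\mathbf y$ *has a loss* if $\theta_1(\mathbf y)<0$.

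Write $T\mathbf y=(\bar\theta_1(\mathbf y),\dots,\bar\theta_m(\mathbf y))$. For a vector of scales $\mathbf c>\mathbf 0$, let $T_{\mathbf c}\mathbf y=(c_i\bar\theta_i(\mathbf y))_{i=1,\dots,m}$. Each $T_{\mathbf c}$ is concave, piecewise linear, positively homogeneous and invariant under permutations of its argument. It preserves each of the three vector inequalities. Hence its iterates have the same properties.

We say that $\mathbf y'$ *dominates* $\mathbf y''$ *at order* $k$, written $\mathbf y'\succ_k\mathbf y''$, if $T^k\mathbf y'\geqslant T^k\mathbf y''$. Order 1 is equitable dominance, and dominance at one order implies dominance at all higher orders. We write $\mathbf y'\succ_\infty\mathbf y''$ if $\mathbf y'\succ_k\mathbf y''$ for some $k$. Thus $\succ_\infty$ is the smallest strictly monotonic strict preference that ranks $\mathbf y'$ above $\mathbf y''$ whenever it ranks $T\mathbf y'$ above $T\mathbf y''$.

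Let $E_k$ be the set of portfolios not dominated at order $k$ by any portfolio. Then $E_1\supseteq E_2\supseteq\cdots$, and the elements of $E_\infty=\bigcap_kE_k$ are called *limit portfolios*. The efficient set of a multiple criteria linear program is a finite union of faces (Steuer [11]). Hence each $E_k$ is compact and nonempty, and so is $E_\infty$. The same definitions and facts apply with $T_{\mathbf c}$ in place of $T$. Outside section 5, dominance always refers to $T$.

Let $\mathbf L$ be the lower triangular $m\times m$ matrix of ones. For $k\geqslant1$,
$$(\mathbf L^k)_{ij}=\binom{k-1+i-j}{i-j}\qquad(j\leqslant i).\tag{2}$$
The row sums of $\mathbf L^k$ are at most $\binom{k+m-1}{m-1}\leqslant(k+1)^{m-1}$. If $\mathbf y$ has a loss, let $\kappa(\mathbf y)$ be the least integer $k\geqslant0$ such that $\theta_2(\mathbf y)+k\theta_1(\mathbf y)<0$. The first proposition shows that a single loss eventually spreads to all the criteria.

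**Proposition 1.**

(a) For $k\geqslant1$ we have $T^k\mathbf y\leqq\mathbf L^k\Theta(\mathbf y)$. Equality holds if $\mathbf y\geqq\mathbf 0$, or if $\mathbf y$ has a loss and $k\leqslant\kappa(\mathbf y)$.

(b) There is an absolute constant $C$ with the following property. If $\mathbf y$ has a loss and $\rho=\|\mathbf y\|_\infty/|\theta_1(\mathbf y)|$, then $T^k\mathbf y<\mathbf 0$ for all $k\geqslant\kappa(\mathbf y)+Cm\ln(m\rho)$.

*Proof.* (a) We have $T\mathbf y=\mathbf L\Theta(\mathbf y)$, and $T\mathbf z\leqq\mathbf{Lz}$ for every $\mathbf z$. Since $\mathbf L$ is nonnegative, the inequality follows. If $\mathbf a$ is nondecreasing and $a_2\geqslant0$, then $T\mathbf a=\mathbf{La}$ is nondecreasing, with first entries $a_1$ and $a_1+a_2$. Induction gives both cases of equality.

(b) Put $\kappa=\kappa(\mathbf y)$. By (a), $T^\kappa\mathbf y$ has two negative entries, one of which is $\theta_1(\mathbf y)$. If a vector $\mathbf z$ has two negative entries, then the first two entries of $T\mathbf z$ are at most $\theta_1(\mathbf z)$. Consequently $\theta_1(T^2\mathbf z)\leqslant2\theta_1(\mathbf z)$, and therefore
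$$\theta_1(T^{\kappa+j}\mathbf y)\leqslant2^{\lfloor j/2\rfloor}\theta_1(\mathbf y).$$
By (a), no entry of $T^{\kappa+j}\mathbf y$ exceeds $(\kappa+j+1)^{m-1}\|\mathbf y\|_\infty$. So all its cumulative ordered sums are negative as soon as
$$2^{\lfloor j/2\rfloor}\geqslant m\rho\,(\kappa+j+1)^{m-1}.$$
Since $\kappa\leqslant\rho+1$, this holds for some $j=O(m\ln(m\rho))$. A negative vector stays negative under $T$. □

On negative vectors the iteration contracts. The argument is of the Doeblin–Birkhoff type familiar from nonlinear Perron–Frobenius theory (cf. Lemmens and Nussbaum [4]).

**Proposition 2.** Let $\mathbf a,\mathbf b<\mathbf 0$ and $\mathbf c>\mathbf 0$. Let $J_k$ be the smallest interval containing the $m$ ratios $(T_{\mathbf c}^k\mathbf a)_i/(T_{\mathbf c}^k\mathbf b)_i$. Then $J_k$ also contains the ratios $\theta_j(T_{\mathbf c}^k\mathbf a)/\theta_j(T_{\mathbf c}^k\mathbf b)$. Moreover, $J_{k+1}\subseteq J_k$, and the lengths satisfy $|J_{k+1}|\leqslant(1-1/m)|J_k|$.

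*Proof.* It suffices to consider $k=0$. If $J_0=[\alpha,\beta]$, then $\beta\mathbf b\leqq\mathbf a\leqq\alpha\mathbf b$. Ordering preserves these inequalities, so $r_j=\theta_j(\mathbf a)/\theta_j(\mathbf b)\in J_0$.

The ratio $c_i\bar\theta_i(\mathbf a)/(c_i\bar\theta_i(\mathbf b))$ is the average of $r_1,\dots,r_i$ with weights proportional to $|\theta_j(\mathbf b)|$. The first weight is the largest, hence at least $1/m$. Thus $J_1\subseteq\frac1mr_1+(1-\frac1m)J_0$. □

## 3. The limit of the dominance relations

Define
$$\omega=\frac{\pi}{4m+2},\qquad\lambda=\frac1{2\sin\omega},\qquad w_j=\frac{\cos((2j-1)\omega)}{\lambda\cos\omega}\quad(j=1,\dots,m).\tag{3}$$
The weights $w_j$ are positive and strictly decreasing, $w_1=1/\lambda$, and $\lambda>\sqrt2$. We have
$$\sum_{j=1}^{i}\cos((2j-1)\omega)=\lambda\sin(2i\omega),\qquad \sin(2(m+1-l)\omega)=\cos((2l-1)\omega).$$
Hence
$$\sum_{j=1}^{m+1-l}w_j=\lambda w_l\qquad(l=1,\dots,m).\tag{4}$$
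In particular, the weights sum to one. They are proportional to the lengths of the diagonals and the side of a regular $(2m+1)$-gon, for which identities such as (4) are classical (cf. Steinbach [10]).

We apply the ordered weighted averaging (OWA) of Yager [12] with these weights to the iterates:
$$\varphi_k(\mathbf y)=\lambda^{-k}\sum_{j=1}^mw_j\theta_j(T^k\mathbf y).$$

**Proposition 3.** The limit $\varphi(\mathbf y)=\lim_k\varphi_k(\mathbf y)$ exists for every $\mathbf y$, and it has the following properties.

(a) The function $\varphi$ is concave, nondecreasing, symmetric and positively homogeneous, and $\varphi(T\mathbf y)=\lambda\varphi(\mathbf y)$.

(b) If $\mathbf y\geqq\mathbf 0$, then $\varphi(\mathbf y)=0$. If $\mathbf y$ has a loss, then $\varphi(\mathbf y)=\varphi_k(\mathbf y)<0$ for every $k$ with $T^k\mathbf y\leqq\mathbf 0$. In particular, $\varphi(\mathbf y)=\sum_jw_j\theta_j(\mathbf y)$ for $\mathbf y\leqq\mathbf 0$.

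(c) For all $\mathbf y',\mathbf y''$,
$$|\varphi(\mathbf y')-\varphi(\mathbf y'')|\leqslant\frac1\lambda\|\mathbf y'-\mathbf y''\|_1,\qquad\text{where}\quad\frac1\lambda<\frac{\pi}{2m+1}.$$

*Proof.* If $\mathbf z\leqq\mathbf 0$, then $T\mathbf z$ is nonpositive and nonincreasing. Ordering it reverses its entries, so $\theta_j(T\mathbf z)=\bar\theta_{m+1-j}(\mathbf z)$. By (4),
$$\sum_jw_j\theta_j(T\mathbf z)=\sum_l\theta_l(\mathbf z)\sum_{j=1}^{m+1-l}w_j=\lambda\sum_lw_l\theta_l(\mathbf z).$$
Thus the sequence $\varphi_k(\mathbf y)$ is constant from the moment when $T^k\mathbf y\leqq\mathbf 0$. By proposition 1(b), this moment comes whenever $\mathbf y$ has a loss. If $\mathbf y\geqq\mathbf 0$, then $T^k\mathbf y$ grows polynomially in $k$, so $\varphi_k(\mathbf y)\to0$. This proves existence and (b).

An OWA function with positive decreasing weights is concave and nondecreasing. So each $\varphi_k$ has the first four properties in (a), and they pass to the limit. The last property follows from $\varphi_k(T\mathbf y)=\lambda\varphi_{k+1}(\mathbf y)$.

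Finally, let $d_i=|y_i'-y_i''|$. By (a), $\varphi$ is superadditive and nondecreasing. Hence
$$\varphi(\mathbf y')-\varphi(\mathbf y'')\geqslant\varphi(\mathbf y'-\mathbf y'')\geqslant\varphi(-\mathbf d)\geqslant-w_1\|\mathbf d\|_1 .$$
Exchanging the two vectors gives (c). □

The next proposition describes the limit relation completely. Part (a) is the familiar case mentioned in the introduction.

**Proposition 4.**

(a) If neither vector has a loss, then $\mathbf y'\succ_\infty\mathbf y''$ if and only if $\Theta(\mathbf y')$ is lexicographically greater than $\Theta(\mathbf y'')$.

(b) If at least one of the vectors has a loss, then $\mathbf y'\succ_\infty\mathbf y''$ if and only if $\varphi(\mathbf y')>\varphi(\mathbf y'')$.

*Proof.* (a) Put $\mathbf d=\Theta(\mathbf y')-\Theta(\mathbf y'')$, so that $T^k\mathbf y'-T^k\mathbf y''=\mathbf L^k\mathbf d$. The case $\mathbf d=\mathbf 0$ is trivial. Otherwise, let $d_j$ be the first nonzero entry. By (2), $(\mathbf L^k\mathbf d)_i$ vanishes for $i<j$. For $i\geqslant j$ it is a polynomial in $k$ with leading term $d_jk^{i-j}/(i-j)!$. Hence $\mathbf L^k\mathbf d\geqslant\mathbf 0$ for all large $k$ if $d_j>0$, and for no $k$ if $d_j<0$.

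(b) Suppose exactly one vector has a loss. Its iterates become negative while those of the other stay nonnegative, and the claim follows from proposition 3(b).

Now let both have a loss. Choose $k_0$ such that $\mathbf a=T^{k_0}\mathbf y'$ and $\mathbf b=T^{k_0}\mathbf y''$ are negative. If $\mathbf y'\succ_k\mathbf y''$, we may assume $k\geqslant k_0$. Since the weights are positive,
$$\varphi(\mathbf y')=\varphi_k(\mathbf y')>\varphi_k(\mathbf y'')=\varphi(\mathbf y'').$$

Conversely, let $r=\varphi(\mathbf y')/\varphi(\mathbf y'')<1$. For every $j$,
$$r=\frac{\sum_iw_i\theta_i(T^j\mathbf a)}{\sum_iw_i\theta_i(T^j\mathbf b)}\in J_j ,$$
where $J_j$ is the interval of proposition 2. These intervals shrink to $r$, so eventually they lie below 1. This means that $T^j\mathbf a>T^j\mathbf b$. □

We shall need the rate in the last step. The entries of $T\mathbf a$ differ by a factor of at most $m$, and so do those of $T\mathbf b$. Hence $|J_1|\leqslant m^2r$, and $J_{j+1}$ lies below $r(1+m^2e^{-j/m})$. Thus, with $k_0$ as above and $0<\delta<1$,
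$$\frac{\varphi(\mathbf y')}{\varphi(\mathbf y'')}\leqslant1-\delta\quad\Longrightarrow\quad\mathbf y'\succ_k\mathbf y''\ \text{ for all }\ k\geqslant k_0+1+m\ln(m^2/\delta).\tag{5}$$

## 4. Limit portfolios

Let $\nu=\max\{\theta_1(\mathbf{Rx}):\mathbf x\in Q\}$ be the maximin value. Thus $\nu<0$ means that every portfolio has a loss. Proposition 4 immediately gives the answer to our question.

**Corollary 1.** If $\nu\geqslant0$, the limit portfolios are the lexicographic maximin solutions. If $\nu<0$, they are the optimal solutions of
$$\max\{\varphi(\mathbf{Rx}):\ \mathbf x\in Q\}.\tag{6}$$

The second case does differ from the first. Take $m=2$, an integer $t\geqslant1$, and all mixtures of two securities with returns
$$\mathbf y'=(-2,\,2t+4),\qquad\mathbf y''=(-1,\,t).\tag{7}$$
The second security is the unique maximin solution. Yet
$$T^{t+3}\mathbf y'=(-2,-2)\geqslant(-2,-3)=T^{t+3}\mathbf y'',$$
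so it is not a limit portfolio. Adding 2 to all returns would make it the only limit portfolio. In particular, the limit depends on whether net or gross returns are used.

When all outcomes are costs, the limit stays close to the expected value criterion.

**Corollary 2.** Suppose $\mathbf{Rx}\leqq\mathbf 0$ for all $\mathbf x\in Q$. Then the limit portfolios are the optimal solutions of the OWA problem with weights (3). Their expected loss is at most $m/\lambda$ times the least expected loss on $Q$. The factor $m/\lambda$ is best possible, is less than $\pi/2$, and tends to $\pi/2$ as $m\to\infty$.

*Proof.* The first claim follows from corollary 1 and proposition 3(b), the case $\nu=0$ being trivial. The weights are decreasing, sum to one and do not exceed $1/\lambda$. Hence, for $\mathbf y\leqq\mathbf 0$,
$$(m/\lambda)\mu(\mathbf y)\leqslant\varphi(\mathbf y)\leqslant\mu(\mathbf y),$$
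which gives the bound. For two securities with returns $(-1,\dots,-1)$ and $(-\lambda,0,\dots,0)$, all mixtures have $\varphi=-1$, and the bound is attained. Finally, $m/\lambda=2m\sin\omega$. □

By contrast, the expected loss of the lexicographic maximin solution can be nearly $m$ times the least one. To see this, replace $\lambda$ in the last example by a number slightly above 1.

Suppose now that $\nu<0$. We divide $Q$ into pieces on which all the iterates are linear. Since $\theta_1(\mathbf{Rx})\leqslant\nu$ and $Q$ is bounded, the number
$$\kappa^*=\max\{\kappa(\mathbf{Rx}):\mathbf x\in Q\}$$
is finite. By proposition 1(b), there is an integer $h$ such that $T^{\kappa(\mathbf y)+h}\mathbf y<\mathbf 0$ for all attainable $\mathbf y$.

Given a portfolio with achievement vector $\mathbf y^0$, put $\kappa_0=\kappa(\mathbf y^0)$. Fix permutations that order $\mathbf y^0$ and the vectors $T^j\mathbf y^0$ for $\kappa_0\leqslant j\leqslant\kappa_0+h$. The corresponding *cell* consists of those $\mathbf x\in Q$ for which $\mathbf y=\mathbf{Rx}$ satisfies the following conditions:

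- the first permutation orders $\mathbf y$, and $\theta_2(\mathbf y)+(\kappa_0-1)\theta_1(\mathbf y)\geqslant0$ if $\kappa_0\geqslant1$;
- the remaining permutations order the respective vectors $T^j\mathbf y$;
- $T^{\kappa_0+h}\mathbf y\leqq\mathbf 0$.

By proposition 1(a), these conditions, imposed in turn, are linear inequalities. So the cells are finitely many polytopes covering $Q$. After round $\kappa_0+h$, ordering is just reversal. Hence on each cell every $T^k\mathbf y$ equals $\mathbf y$ multiplied by a fixed nonsingular integer matrix, which is a product of copies of $\mathbf L$ and permutation matrices. In particular $\varphi(\mathbf{Rx})$ is linear on each cell, and (6) has an optimal solution at a vertex of a cell.

**Proposition 5.** For every problem, $E_k=E_\infty$ for all sufficiently large $k$.

*Proof.* Let $\nu<0$, and let $\mathbf x^*$ solve (6). By proposition 4, there is an order $k$ at which $\mathbf x^*$ dominates all those vertices of cells that do not solve (6).

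Any nonoptimal portfolio is a convex combination $\mathbf x=\sum_{\mathbf u}\alpha_{\mathbf u}\mathbf u$ of the vertices of a cell, with $\alpha_{\mathbf v}>0$ for some nonoptimal vertex $\mathbf v$. Let $\mathbf x'\in Q$ be obtained by replacing $\mathbf v$ with $\mathbf x^*$. The map $T^k$ is concave, and it is linear on the cell. Therefore
$$T^k\mathbf{Rx}'\geqq\sum_{\mathbf u\ne\mathbf v}\alpha_{\mathbf u}T^k\mathbf{Ru}+\alpha_{\mathbf v}T^k\mathbf{Rx}^*\geqslant T^k\mathbf{Rx}.$$
Thus $\mathbf x\notin E_k$.

Let $\nu\geqslant0$, and let $\mathbf y^*$ be a lexicographic maximin achievement vector. Divide $Q$ into polytopes according to the ordering of $\mathbf{Rx}$. The computation in the proof of proposition 4(a) does not use the signs of the outcomes. So for large $k$, every vertex $\mathbf u$ of these polytopes satisfies $\mathbf L^k\Theta(\mathbf{Ru})\leqq\mathbf L^k\Theta(\mathbf y^*)$. Taking convex combinations and using proposition 1(a), we get
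$$T^k\mathbf{Rx}\leqq\mathbf L^k\Theta(\mathbf{Rx})\leqq\mathbf L^k\Theta(\mathbf y^*)=T^k\mathbf y^*\qquad(\mathbf x\in Q).$$
Equality throughout forces $\Theta(\mathbf{Rx})=\Theta(\mathbf y^*)$, so every other portfolio lies outside $E_k$. □

Two vectors with losses and equal values of $\varphi$ may stay incomparable at every order. Whether this can happen with rational data depends on the arithmetic of $m$.

**Proposition 6.** The following conditions are equivalent:

1. $2m+1$ is prime;
2. for any rational $\mathbf y',\mathbf y''$, there is a $k$ such that $T^k\mathbf y'\geqq T^k\mathbf y''$ or $T^k\mathbf y''\geqq T^k\mathbf y'$;
3. in every problem with $m$ outcomes, rational data and $\nu<0$, all limit portfolios have the same achievement vector.

*Proof.* Put $N=2m+1$ and $\zeta=e^{2\pi\mathrm i/N}$. We have $\cos((2j-1)\omega)=\sin((m+1-j)\pi/N)$. Up to their order, these are the numbers $\sin(2\pi l/N)$ for $l=1,\dots,m$. So the weights are a common multiple of the numbers $\zeta^l-\zeta^{-l}$.

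If $N$ is prime, then $\zeta,\dots,\zeta^{N-1}$ are linearly independent over $\mathbb Q$, and hence so are the weights. If $N$ is composite, then $\mathbb Q(\zeta)$ has degree less than $2m$. Its purely imaginary elements form a rational space of half that dimension, so the weights are dependent.

Let $N$ be prime. By proposition 4, condition 2 needs checking only for vectors with losses and equal values of $\varphi$. For large $k$ we then have
$$\sum_jw_j\big(\theta_j(T^k\mathbf y')-\theta_j(T^k\mathbf y'')\big)=0 .$$
Independence gives $\Theta(T^k\mathbf y')=\Theta(T^k\mathbf y'')$, so $T^{k+1}\mathbf y'=T^{k+1}\mathbf y''$.

For condition 3, suppose two solutions of (6) have different achievement vectors. The segment joining them is optimal, and a nontrivial part of it lies in one cell. Hence that cell has two optimal vertices with different achievement vectors $\mathbf y',\mathbf y''$, and these vectors are rational. As just shown, $T^k\mathbf y'=T^k\mathbf y''$ for large $k$. This contradicts the nonsingularity of $T^k$ on the cell.

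Let $N$ be composite. Take a rational $\mathbf d\ne\mathbf 0$ with $\sum_jw_jd_j=0$, and a rational, negative, strictly increasing vector $\mathbf y$. For small rational $\varepsilon>0$, both vectors $\mathbf y\pm\varepsilon\mathbf d$ are negative and increasing, and $\varphi$ is constant on the segment between them. Taking them as two securities violates condition 3.

They also violate condition 2. By proposition 4, neither dominates the other. Their iterates never coincide, since on negative increasing vectors each $T^k$ is one nonsingular linear map. □

For example, when $m=4$ the identity $\sin80^\circ=\sin40^\circ+\sin20^\circ$ gives $\mathbf d=(1,0,-1,-1)$.

## 5. Scaled criteria

Multiplying the criteria of (1) by positive constants does not affect $E_1$. Ogryczak [7] uses this fact to interpret them as the partial means $\bar\theta_i/i$. From the second round on, however, the criteria are compared with each other, and their units matter. We now use $T_{\mathbf c}$ in every round. Up to a common factor, exactly one choice of units makes the remark of [7] valid for outcomes of all signs.

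**Proposition 7.** The relation $\succ_\infty$ generated by $T_{\mathbf c}$ coincides with the strict lexicographic maximin order on all of $\mathbb R^m$ if and only if $c_i=c_1/i$ for all $i$.

*Proof.* For sufficiency we may take $c_i=1/i$. The partial means are nondecreasing whatever the signs of the outcomes. Hence $T_{\mathbf c}^k\mathbf y=\mathbf H^k\Theta(\mathbf y)$, where $H_{ij}=1/i$ for $j\leqslant i$ and $H_{ij}=0$ otherwise.

The vector $\mathbf g^j$ with entries $g^j_i=\binom{i-1}{j-1}$ is an eigenvector of $\mathbf H$ with eigenvalue $1/j$. If $d_j$ is the first nonzero entry of $\mathbf d$, then $\mathbf d-d_j\mathbf g^j$ is a combination of $\mathbf g^{j+1},\dots,\mathbf g^m$. Thus $j^k\mathbf H^k\mathbf d\to d_j\mathbf g^j$, and the entries of $\mathbf H^k\mathbf d$ before the $j$th vanish. It follows that $\mathbf H^k\mathbf d\geqslant\mathbf 0$ for large $k$ exactly when $d_j>0$.

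For necessity, note that $\mathbf y'\succ_\infty\mathbf y''$ implies $T_{\mathbf c}\mathbf y'\succ_\infty T_{\mathbf c}\mathbf y''$. If $\succ_\infty$ is the lexicographic maximin order, we obtain
$$\theta_1(\mathbf y')>\theta_1(\mathbf y'')\ \Longrightarrow\ \theta_1(T_{\mathbf c}\mathbf y')\geqslant\theta_1(T_{\mathbf c}\mathbf y'').$$
For $\sigma=\pm1$, take $\mathbf y'=(\sigma,\dots,\sigma)$ and $\mathbf y''=(\sigma-\varepsilon,M,\dots,M)$ with $\varepsilon>0$ and $M$ large. This gives $\min_i\sigma ic_i\geqslant c_1(\sigma-\varepsilon)$. Letting $\varepsilon\to0$ for both signs yields $ic_i=c_1$. □

Other units can lead to very different solutions. Every equitably efficient portfolio is optimal for some OWA problem with positive, strictly decreasing weights [7, proposition 6]. When the means are negative, each such problem can be enforced by the choice of units alone. The proof combines Brouwer's theorem with the maximization of a weighted product, a device known from Lozanovskii's factorization theorem [5].

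**Proposition 8.** Suppose $\mu(\mathbf{Rx})<0$ for all $\mathbf x\in Q$, and let $v_1>\dots>v_m>0$. There exists $\mathbf c>\mathbf 0$ such that every limit portfolio generated by $T_{\mathbf c}$ maximizes $V(\mathbf{Rx})=\sum_jv_j\theta_j(\mathbf{Rx})$ over $Q$. In particular, if the maximizer is unique, it is the only limit portfolio.

*Proof.* Let $\mathbf 1$ be the vector of ones. For $\mathbf z>\mathbf 0$, let $F_{\mathbf c}(\mathbf z)$ be the common point of the intervals of proposition 2 for $\mathbf a=-\mathbf z$ and $\mathbf b=-\mathbf 1$. For each $i$,
$$F_{\mathbf c}(\mathbf z)=\lim_k\frac{(T^k_{\mathbf c}(-\mathbf z))_i}{(T^k_{\mathbf c}(-\mathbf 1))_i},$$
and the error at step $k$ is at most $(1-1/m)^k\|\mathbf z\|_\infty$. Hence $F_{\mathbf c}(\mathbf z)$ is continuous in $(\mathbf c,\mathbf z)$. It is convex, symmetric and positively homogeneous in $\mathbf z$, and $F_{\mathbf c}(\mathbf 1)=1$. Averaging over permutations gives $F_{\mathbf c}(\mathbf z)\geqslant\mu(\mathbf z)$. The limit formula also shows that
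$$F_{\mathbf c}(\mathbf z)<F_{\mathbf c}(\mathbf z')\ \Longrightarrow\ T^k_{\mathbf c}(-\mathbf z)>T^k_{\mathbf c}(-\mathbf z')\ \text{ for large }k.\tag{8}$$

Put $u_i=v_i-v_{i+1}>0$, where $v_{m+1}=0$. Then $V=\sum_iu_i\bar\theta_i$. Every attainable $\mathbf y$ satisfies $\bar\theta_i(\mathbf y)\leqslant i\mu(\mathbf y)<0$. Let $\mathbf y^0$ maximize $V$ among the attainable vectors, and define
$$s_i=-\bar\theta_i(\mathbf y^0)>0,\qquad\alpha_i=\frac{u_is_i}{\sum_lu_ls_l}.$$

The function $\sum_i\alpha_i\ln z_i-F_{\mathbf c}(\mathbf z)$ is strictly concave on the positive orthant. It tends to $-\infty$ at the boundary and at infinity. Let $\mathbf z=\mathbf z(\mathbf c)$ be its unique maximizer. Optimality along the ray through $\mathbf z$ gives $F_{\mathbf c}(\mathbf z)=1$. For $\mathbf z'>\mathbf 0$ and $\tau>0$ we have $F_{\mathbf c}(\mathbf z+\tau\mathbf z')\leqslant F_{\mathbf c}(\mathbf z)+\tau F_{\mathbf c}(\mathbf z')$. Optimality and the limit $\tau\to0$ therefore give
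$$\sum_i\alpha_i\frac{z_i'}{z_i}\leqslant F_{\mathbf c}(\mathbf z')\qquad\text{for all }\mathbf z'>\mathbf 0.\tag{9}$$

Taking $\mathbf z'=\mathbf 1$ shows that $z_i\geqslant\alpha_i$, and $\mu(\mathbf z)\leqslant1$ shows that $z_i\leqslant m$. So $\mathbf z(\mathbf c)$ lies in the box $Z=\prod_i[\alpha_i,m]$. Being the unique maximizer on $Z$ of a jointly continuous function, it depends continuously on $\mathbf c$. By Brouwer's theorem, the map $\mathbf z\mapsto\mathbf z((z_i/s_i)_i)$ has a fixed point $\mathbf z\in Z$.

Take $c_i=z_i/s_i$ for this fixed point. Then $-T_{\mathbf c}\mathbf y^0=\mathbf z=\mathbf z(\mathbf c)$. If an attainable $\mathbf y$ does not maximize $V$, then $V(\mathbf y)<V(\mathbf y^0)<0$, and (9) gives
$$F_{\mathbf c}(-T_{\mathbf c}\mathbf y)\geqslant\sum_i\alpha_i\frac{-\bar\theta_i(\mathbf y)}{s_i}=\frac{V(\mathbf y)}{V(\mathbf y^0)}>1=F_{\mathbf c}(-T_{\mathbf c}\mathbf y^0).$$
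By (8), $\mathbf y^0$ dominates $\mathbf y$ at some order. The last claim holds because the set of limit portfolios is nonempty. □

## 6. Solution technique

We return to the unscaled criteria and the case $\nu<0$. Running the iteration round by round is not efficient. Indeed, a lexicographic maximin vector $\mathbf y^*$ is undominated at every order $k\leqslant\kappa(\mathbf y^*)$. For if $\mathbf y\succ_k\mathbf y^*$, then proposition 1(a) gives $\mathbf L^k(\Theta(\mathbf y)-\Theta(\mathbf y^*))\geqslant\mathbf 0$, which makes $\mathbf y$ lexicographically better.

In example (7), the maximin portfolio therefore survives $t+1$ rounds, although it is eventually eliminated. This number is exponential in the length of the data. We show that only the initial linear phase can be so long, and that it can be skipped.

Below, "polynomial" means bounded by a fixed polynomial in the binary encoding length of $\mathbf R$ and of the constraints of $Q$. We use the standard facts that vertices and optimal values of rational linear programs have polynomial length, and that such programs are solvable in polynomial time (Schrijver [9]).

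**Proposition 9.** Suppose the data are rational and $\nu<0$.

(a) There is a polynomial bound $P$ such that $E_k=E_\infty$ for all $k\geqslant\kappa^*+P$.

(b) A rational limit portfolio can be computed in polynomial time.

*Proof.* (a) The value $\nu$ is the optimum of a linear program, so it has polynomial length. The same is true of a bound on $\|\mathbf{Rx}\|_\infty$ over $Q$. Hence $\ln(\kappa^*+1)$ is polynomial, and by proposition 1(b) the integer $h$ of section 4 can be chosen polynomial. By (2), the entries of $\mathbf L^k$ have polynomial length for $k\leqslant\kappa^*$. So the inequalities defining the cells, and hence their vertices, have polynomial length.

Let $\mathbf y$ be attainable, $\kappa=\kappa(\mathbf y)$ and $\mathbf a=T^{\kappa+h}\mathbf y<\mathbf 0$. Then
$$|\nu|\leqslant\|\mathbf a\|_\infty\leqslant m^h(\kappa+1)^{m-1}\|\mathbf y\|_\infty,\qquad w_1\|\mathbf a\|_\infty\leqslant\lambda^{\kappa+h}|\varphi(\mathbf y)|\leqslant\|\mathbf a\|_\infty .$$
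Since $\sqrt2<\lambda\leqslant m$, there is a polynomially bounded integer $p$ such that
$$2^{-p}\leqslant\lambda^{\kappa(\mathbf y)}|\varphi(\mathbf y)|\leqslant2^p$$
for all attainable $\mathbf y$. Consequently, for attainable $\mathbf y'$ and $\mathbf y''$,
$$\kappa(\mathbf y')-\kappa(\mathbf y'')\geqslant4p+2\ \Longrightarrow\ \varphi(\mathbf y')/\varphi(\mathbf y'')\leqslant1/2.\tag{10}$$

Now let $\mathbf y'$ and $\mathbf y''$ correspond to an optimal and a nonoptimal vertex of some cells. We claim that $\varphi(\mathbf y')/\varphi(\mathbf y'')\leqslant1-\delta$ with $\ln(1/\delta)$ polynomial. If their values of $\kappa$ differ by at least $4p+2$, then by (10) the larger value belongs to $\mathbf y'$, and $\delta=1/2$ will do.

Otherwise, put $k_0=\max\{\kappa(\mathbf y'),\kappa(\mathbf y'')\}+h$. Each of the vectors $T^{k_0}\mathbf y'$ and $T^{k_0}\mathbf y''$ arises from an ordered vertex vector by one multiplication by a power $\mathbf L^k$, $k\leqslant\kappa^*$, followed by polynomially many rounds. So both have polynomial length. Clear the denominators in $\Theta(T^{k_0}\mathbf y')-\Theta(T^{k_0}\mathbf y'')$ to get an integer vector $\mathbf d$. The number
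$$\xi=\sum_j2\cos((2j-1)\omega)\,d_j$$
is nonzero, because $\varphi(\mathbf y')\ne\varphi(\mathbf y'')$. It is an algebraic integer in the field of $(8m+4)$th roots of unity, and its conjugates have modulus at most $2\|\mathbf d\|_1$. Its norm is a nonzero integer, so
$$|\xi|\geqslant(2\|\mathbf d\|_1)^{-(8m+4)}.$$
In the ratio $\varphi(\mathbf y')/\varphi(\mathbf y'')$ the factor $\lambda^{-k_0}$ cancels, and the claim follows.

By (5), an optimal vertex dominates all nonoptimal vertices at every order $k\geqslant\kappa^*+h+1+m\ln(m^2/\delta)$. The proof of proposition 5 then gives $E_k=E_\infty$.

(b) For $k\geqslant2$, the condition $\kappa(\mathbf y)\geqslant k$ is equivalent to the linear system
$$y_i+(k-1)y_j\geqslant0\qquad\text{for all }i\ne j.\tag{11}$$
Binary search with linear programming thus finds $k^*=\max\{1,\kappa^*\}$. Put $k_1=\max\{1,k^*-4p-2\}$. If $k_1=1$, let $Q'=Q$. Otherwise, let $Q'$ be the part of $Q$ on which $\mathbf y=\mathbf{Rx}$ satisfies (11) with $k=k_1$.

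By (10), $Q'$ contains all solutions of (6). So the problems on $Q$ and $Q'$ have the same limit portfolios. By proposition 1(a), on $Q'$ we have $T^{k_1}\mathbf{Rx}=\mathbf L^{k_1-1}T\mathbf{Rx}$.

The description of $Q'$ has polynomial length. Applying (a) to $Q'$, choose $k_2>k_1$, with $k_2-k_1$ polynomial, such that the efficient set of order $k_2$ on $Q'$ equals $E_\infty$. Consider the problem
$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_i z^{q}_i\\
\text{subject to}\quad&\mathbf x\in Q',\qquad\mathbf z\leqq T\mathbf{Rx},\qquad\mathbf z^{0}=\mathbf L^{k_1-1}\mathbf z,\\
&\mathbf z^{j+1}\leqq T\mathbf z^{j}\qquad\text{for }j=0,\dots,q-1,
\end{aligned}$$
where $q=k_2-k_1$. Each constraint involving $T$ can be written with $O(m^2)$ linear inequalities, using the representation of Ogryczak and Tamir [8]:
$$\bar\theta_i(\mathbf y)=\max_{\tau}\Big(i\tau-\sum_l(\tau-y_l)_+\Big).$$
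The result is a rational linear program of polynomial length. By monotonicity, its optimal $\mathbf x$ maximizes the sum of the entries of $T^{k_2}\mathbf{Rx}$ over $Q'$. Hence $\mathbf x$ is efficient at order $k_2$ on $Q'$, and so it is a limit portfolio. □

Thus (6) is solved exactly without computing with the irrational weights (3).

## 7. Conclusions and further research

We have determined the limit of repeated cumulative ordering for equally probable outcomes. It is the lexicographic maximin solution when losses can be avoided. Otherwise it is the set of maximizers of the concave function $\varphi$, and with rational data a maximizer can be found by linear programming in polynomial time. For nonpositive outcomes, $\varphi$ is the cosine weighted average, and the expected loss of the limit is within a factor $\pi/2$ of the least possible one. To obtain the lexicographic maximin order for all returns, one has to iterate the partial means.

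Two questions remain open. First, proposition 8 assumes negative means. For general scales and outcomes of mixed sign, we have not classified the limit relations. Second, as $m$ grows, the weights (3), multiplied by $m$, approach the density $\frac\pi2\cos\frac{\pi u}2$ on $[0,1]$. This suggests studying the corresponding iteration of absolute Lorenz curves for general distributions with both gains and losses.
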